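# Worst-Case Horizons for Guaranteed Detection of Stuck Actuators in Noise-Free Linear Plants: A Recurrence Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the smallest horizon $T$ for which a stuck actuator is $T$-detectable in the sense of Harirchi and Ozay. The plant is linear and noise-free, with $n$ unconstrained states. In the healthy model a hidden mode selects one of $s$ actuator positions at each step. In the fault model the actuator is stuck at a constant value.

For one actuator and any fixed $s\ge2$, we show that the largest finite horizon is $\Theta(n^s)$. For equally spaced positions, we determine its logarithm asymptotically for all $2\le s\le\exp(\sqrt n)$. It saturates at $\sqrt{n\ln n}$. With two actuators and one sensor, three modes already give a worst-case horizon of $2^{\Theta(n)}$. Finally, for rational data, deciding whether a finite horizon exists is coNP-complete for a single on/off actuator. The lower bounds use stable plants with integer matrices and persist under small measurement noise.

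## 1 Introduction

A monitor in a cyber-physical system often sees the sensor readings but not the commands of the local controllers. Harirchi and Ozay [1] describe such systems by hidden-mode switched affine (SWA) models. They call a fault $T$-detectable if no $T$ consecutive samples are consistent with both the healthy model and the fault model. The smallest such $T$ fixes the memory of their detector, its guaranteed delay, and the size of the mixed-integer program that it solves online.

This horizon is found by trying $T=1,2,\dots$, so one needs to know when to stop. For noise-free autonomous models with $s$ and $\bar s$ modes, [1, Theorem 2] shows that one may stop at a recursively defined number $\mathcal N(s\bar s,4n)$ taken from [2]. Without switching, $2n+1$ suffices. No lower bounds are given.

We ask how far this cutoff can be improved for the kind of fault that motivates [1]: a valve stuck between its positions. A healthy on/off valve can imitate a partly open one by switching. How long can the imitation last, if it cannot last forever?

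### 1.1 Contributions

We consider noise-free linear plants with unconstrained states, in which the hidden actuator position enters additively.

1. **One actuator.** A fault that is detectable at all is detectable with $T=\binom{n+s-1}{s}+1$. The same holds for several actuators if the plant is left-invertible (Theorem 1). For every fixed $s\ge2$, the order $n^s$ is attained with one actuator (Theorem 2).
2. **Many positions.** For one actuator with equally spaced positions and $2\le s\le\exp(\sqrt n)$, the logarithm of the worst horizon is asymptotic to $\tau\ln(n/\tau)$, where $\tau=\min\{s,2\sqrt{n/\ln n}\}$ (Corollary 2).
3. **Two actuators and one sensor.** Three modes can force a finite horizon above $2^{n/4}$, and the horizon is never more than exponential (Theorem 4). Thus left invertibility cannot be dropped from Theorem 1.
4. **Complexity.** For rational data and one on/off actuator, the existence of a finite horizon is coNP-complete (Theorem 5).

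We do not determine the leading constant in item 1 or the base of the exponential in item 3.

### 1.2 Literature Review

The follow-up work [3] introduces a distinguishability index and proposes to stop the search for $T$ when that index levels off. Apart from noise and state bounds, its HVAC example has the form studied here: two modes that differ only in the affine term, and a pump stuck at half speed. Invertibility and observability with finite input alphabets and quantized outputs are studied in [4, 5], and invertibility with sparse inputs in [6]. We know of no earlier polynomial cutoff, matching lower bound or hardness result for the present problem.

The closest mathematical work concerns tilings of the integers, which are $0/1$ solutions of a linear recurrence. Newman [7] bounded their period exponentially by a pigeonhole argument, which we reuse in Theorem 4. Kolountzakis [8] and Ruzsa [9] lowered this bound using cyclotomic factors, as we do in Theorem 3. Tilings with long periods were constructed in [8, 10]; see [11] for a recent account. Those results concern the periods of infinite solutions. A long detection horizon requires a recurrence that has a long finite solution and no infinite one.

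We also use several standard ideas. Zero dynamics come from geometric control [12]. Multiplying one equation per mode is the hybrid decoupling device of [13], and closure of recurrence sequences under products is classical [14]. Encoding discrete choices by residues modulo primes goes back to [15] and was applied to recurrences in [16].

*Notation:* The $i$th entry of a vector $x$ is $x(i)$. The indicator of a statement $E$ is $\mathbf 1[E]$. A polynomial $b(z)=\sum_j b_jz^j$ acts on sequences by $(bu)_k=\sum_j b_ju_{k+j}$. We write $J_q(z)=1+z+\dots+z^{q-1}$.

## 2 Modeling Framework

**Definition 1** (stuck-actuator pair). Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{n_y\times n}$. Let $L\subset\mathbb R^m$ be a set of $s$ *positions*, and let $\alpha\in\mathbb R^m$. The healthy model and the fault model are

$$
\mathcal G:\ \begin{cases}x_{k+1}=Ax_k+Bv_k,\quad v_k\in L,\\ y_k=Cx_k,\end{cases}
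\qquad
\mathcal G^f:\ \begin{cases}\bar x_{k+1}=A\bar x_k+B\alpha,\\ \bar y_k=C\bar x_k.\end{cases}
$$

The initial states and the positions $v_k$ are arbitrary and unmeasured. We call $m\ge1$ the number of actuators.

In the terms of [1], $\mathcal G$ is an SWA model with $s$ modes that differ only in their affine terms, and $\mathcal G^f$ is an affine model. Theorem 2 of [1] is stated for a common affine term, but its argument applies here after appending a constant state.

The plant is *left-invertible* if $C(zI-A)^{-1}B$ has full column rank as a rational matrix. For $m=1$, this only says that the transfer function is nonzero.

## 3 Problem Statements

**Definition 2** ($T$-detectability [1]). The pair is *$T$-detectable* if $\mathcal G$ and $\mathcal G^f$ have no common output sequence $y_0,\dots,y_{T-1}$. It is *detectable* if this holds for some $T$. The least such $T$ is denoted by $T_{\min}$.

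The difference $\delta_k=x_k-\bar x_k$ of the two states satisfies

$$
\delta_{k+1}=A\delta_k+Bw_k, \tag{1}
$$

where $w_k=v_k-\alpha$.

**Definition 3** (masking sequence). A sequence $v_0,\dots,v_{M-1}\in L$ is *masking* if some $\delta_0$ gives $C\delta_k=0$ for $0\le k\le M$.

The pair is $T$-detectable exactly when it has no masking sequence of length $T-1$.

**Problem 1.** Find the largest $T_{\min}$ among detectable pairs with at most $n$ states and at most $s$ positions. We denote it by $H(n,s)$. We write $H_1(n,s)$ under the restriction $m=1$, and $H_{\rm eq}(n,s)$ if in addition $L=\{0,1,\dots,s-1\}$.

**Problem 2.** Given a pair with rational data, decide whether it is detectable.

## 4 Bounds on the Detection Horizon

### 4.1 A Polynomial Cutoff

Let $V_j$ be the subspace of initial states of (1) from which some real inputs make the first $j$ outputs zero. Then

$$
V_0=\mathbb R^n,\qquad V_{j+1}=\{\delta\in\ker C: A\delta\in V_j+\operatorname{im}B\}.
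$$

This chain decreases strictly until it becomes constant. Call its limit $V$, and put $\nu=\dim V$ and $r=n-\nu$. Then $V_r=V$.

The plant is left-invertible if and only if $B$ is injective and $V\cap\operatorname{im}B=\{0\}$ [12, Chapter 8]. In that case $r\ge1$, and each $\delta\in V$ has a unique input $F\delta$ with $A\delta+BF\delta\in V$. The map $F$ is linear. The map $Z=(A+BF)|_V$ is the zero dynamics, and its eigenvalues are the invariant zeros of the plant.

**Lemma 1.** Let the plant be left-invertible and let $N\ge1$. Suppose that a solution of (1), with any real inputs, has $C\delta_k=0$ for $0\le k<N+r$. Then $\delta_0\in V$, and $\delta_k=Z^k\delta_0$ and $w_k=FZ^k\delta_0$ for $0\le k<N$.

*Proof.* For $k\le N$, the $r$ outputs starting at time $k$ vanish, so $\delta_k\in V_r=V$. For $k<N$, uniqueness of the input that keeps the state in $V$ gives $w_k=F\delta_k$. ∎

**Theorem 1.** If the plant is left-invertible and the pair is detectable, then

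$$
T_{\min}\le\binom{\nu+s}{s}+n-\nu\le\binom{n+s-1}{s}+1 .
$$

In particular, the last bound holds for every detectable pair with one actuator.

*Proof.* Put $N=\binom{\nu+s}{s}$ and suppose that the pair is not $(N+r)$-detectable. By Lemma 1, there is $\delta_0\in V$ such that

$$
u_k=\alpha+FZ^k\delta_0 \tag{2}
$$

lies in $L$ for $0\le k<N$. We claim that it lies in $L$ for all $k$.

For each $a\in L$, choose an affine function $\psi_a:\mathbb R^m\to\mathbb R$ that vanishes at $a$, and set

$$
\Psi(\delta)=\prod_{a\in L}\psi_a(\alpha+F\delta).
$$

The polynomials of degree at most $s$ on $V$ form an $N$-dimensional space, on which composition with $Z$ acts linearly. By the Cayley–Hamilton theorem, the sequence $\Psi(Z^k\delta_0)$ satisfies a monic linear recurrence of order $N$. Its first $N$ terms vanish, so all its terms vanish. If some $u_k$ were outside $L$, we could choose every $\psi_a$ to be nonzero at $u_k$, which is a contradiction.

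Thus $v_k=u_k$ keeps $\delta_k$ in $V\subseteq\ker C$ forever, and the pair is not detectable. This proves the first inequality. The second holds because $\binom{\nu+s}{s}-\nu$ is nondecreasing in $\nu$, and $\nu\le n-1$.

If $m=1$ and the transfer function is zero, then every sequence is masking with $\delta_0=0$. So a detectable pair with one actuator is left-invertible. ∎

### 4.2 A Matching Lower Bound

All our examples use the following finite impulse response plant.

**Lemma 2.** Let $b(z)=\sum_{j=0}^{n-1}b_jz^j$ with $b_j\in\mathbb R^{1\times m}$. Consider the plant

$$
x_{k+1}(i)=x_k(i+1)+b_{n-i}v_k\quad(1\le i\le n),\qquad y_k=x_k(1), \tag{3}
$$

where $x_k(n+1)$ stands for $0$. A sequence $v_0,\dots,v_{M-1}\in L$ is masking if and only if

$$
(bv)_k=b(1)\alpha\qquad\text{for }0\le k\le M-n. \tag{4}
$$

The pair is detectable if and only if no infinite sequence in $L$ satisfies this equation for all $k\ge0$.

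*Proof.* For $k<n$, the output difference $C\delta_k$ is $\delta_0(k+1)$ plus a function of the inputs. A choice of $\delta_0$ therefore cancels the first $n$ differences. The later ones are $C\delta_{k+n}=(bv)_k-b(1)\alpha$, whatever $\delta_0$ is. The last claim follows from König's lemma, since $L$ is finite. ∎

The matrix $A$ in (3) is nilpotent, so the plant is stable. We now take a cascade of moving sums with coprime lengths. The stuck value is chosen so that the imitation eventually needs a negative position.

**Theorem 2.** Let $2\le t\le s$, and let $q_1,\dots,q_t\ge2$ be pairwise coprime with product $Q$. Put

$$
b=\prod_{i=1}^tJ_{q_i},\qquad L=\{0,\dots,s-1\},\qquad \alpha=t-1-\sum_{i=1}^t\frac1{q_i}.
$$

Then the plant (3) has $n=1+\sum_i(q_i-1)$ states and nonnegative integer matrices, $0<\alpha<s-1$, and

$$
T_{\min}=Q+1 .
$$

*Proof.* The bounds on $\alpha$ follow from $1/q_1+1/q_2\le5/6$, $q_i\ge2$ and $t\le s$. It remains to show that the longest masking sequence has length $Q-1$.

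Let

$$
u_k=t-1-\sum_i\mathbf 1[q_i\mid k].
$$

Then $u-\alpha$ is a sum over $i$ of $q_i$-periodic sequences with mean zero, so $b$ annihilates it. Moreover, $u_k\in L$ unless $Q\mid k$. Hence $u_1,\dots,u_{Q-1}$ is masking.

Now suppose that $v_0,\dots,v_{Q-1}$ is masking. The roots of $b$ are the $q_i$th roots of unity other than $1$, and they are simple by coprimality. Solving (4) gives

$$
v_k=\alpha+\sum_if_i(k\bmod q_i),\qquad 0\le k<Q,
$$

where each $f_i$ is real with mean zero.

By the Chinese remainder theorem, every tuple of residues occurs exactly once in this range. Varying one residue at a time shows that $h_i=f_i-\min f_i$ takes nonnegative integer values. Minimizing all the terms at once shows that

$$
v_k=\mu+\sum_ih_i(k\bmod q_i),\qquad \mu=\min_kv_k\in L.
$$

Let $m_i\ge0$ be the sum of $h_i$ over one period. Averaging over $k$ gives $\alpha=\mu+\sum_im_i/q_i$, that is,

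$$
\sum_{i=1}^t\frac{m_i+1}{q_i}=t-1-\mu .
$$

The right side is an integer, so coprimality forces $q_i\mid m_i+1$ for every $i$. The left side is then at least $t$, which contradicts $\mu\ge0$. ∎

**Corollary 1.** For every fixed $s\ge2$, as $n\to\infty$,

$$
(1-o(1))\frac{n^s}{s^s}\le H_{\rm eq}(n,s)\le H_1(n,s)\le(1+o(1))\frac{n^s}{s!}.
$$

*Proof.* The upper bound is Theorem 1. For any $\varepsilon\in(0,1)$ and large $n$, the prime number theorem gives $s$ distinct primes in $[(1-\varepsilon)n/s,\,n/s]$. Use them in Theorem 2. ∎

### 4.3 Actuators with Many Positions

When $s$ grows with $n$, Theorem 2 runs out of coprime lengths. For equally spaced positions, this limitation belongs to the problem itself. We use two known results.

- Dimitrov [17, Theorem 1]: a monic irreducible integer polynomial of degree $d>1$ that is not cyclotomic has a root of modulus at least $2^{1/(4d)}$.
- Levitt and Nicolas [18]: the largest finite order $G(n)$ of an element of $GL_n(\mathbb Z)$ satisfies $\ln G(n)\sim\sqrt{n\ln n}$.

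**Theorem 3.** Let $m=1$ and $L=\{0,\dots,s-1\}$ with $s\ge2$. If the pair is detectable, then

$$
T_{\min}\le ns\,G(n)+12n^2\log_2(ns).
$$

If no invariant zero of the plant is a root of unity, the first term can be omitted. The entries of $A,B,C$ and $\alpha$ may be arbitrary real numbers.

*Proof.* Put

$$
K=\lfloor8n^2\log_2(ns)\rfloor+1,\qquad N=ns\,G(n)+K+2n .
$$

The stated bound is at least $N+r$. As in Theorem 1, it suffices to show that a sequence (2) whose first $N$ terms lie in $L$ stays in $L$ forever. We may assume that $u$ is not identically zero.

Let $P$ be the monic real polynomial of least degree that annihilates $u$. It divides $(z-1)\det(zI-Z)$, so its degree $d$ is at most $n$.

*Step 1: every nonzero root of $P$ is a root of unity.* Let $W_k=[u_{k+i+j}]_{0\le i,j<d}$. The matrix $W_0$ is nonsingular. Indeed, a kernel vector would give a nonzero polynomial $c$ of degree less than $d$ such that $cu$ has $d$ initial zeros. Since $P$ annihilates $cu$, we would have $cu=0$, contradicting minimality.

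We have $W_k=W_0R^k$, where $R$ is a companion matrix of $P$. For $k\le K$, the entries of $W_k$ lie in $L$. Hence $R$ and $P$ are rational. Put $\Delta=|\det W_0|$, so that $1\le\Delta\le(ns)^n$. By Cramer's rule, $\Delta R^K$ is an integer matrix whose entries have modulus at most $(ns)^n$. For every root $\lambda$ of $P$, it follows that $\Delta\lambda^K$ is an algebraic integer and that

$$
|\lambda|^K\le n(ns)^n\le(ns)^{2n}. \tag{5}
$$

If $\lambda$ were not an algebraic integer, some prime ideal $\mathfrak p$ of $\mathbb Q(\lambda)$ would have $\operatorname{ord}_{\mathfrak p}\lambda\le-1$. This would give

$$
K\le\operatorname{ord}_{\mathfrak p}\Delta\le n\log_2\Delta\le n^2\log_2(ns),
$$

which is false. So $\lambda$ is an algebraic integer. Its conjugates are roots of $P$, and by (5) they all have modulus less than $2^{1/(4n)}$. If $\lambda$ is rational, it is $0$ or $\pm1$. Otherwise it is a root of unity, by Dimitrov's theorem.

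*Step 2: the sequence stays in $L$.* Let $Q$ be the least common multiple of the orders of these roots of unity, with $Q=1$ if there are none. The companion matrices of the distinct cyclotomic factors of $P$ form a block diagonal integer matrix of order $Q$ and size at most $n$. Hence $Q\le G(n)$.

For $k\ge n$, on each residue class modulo $Q$, the term $u_k$ is a polynomial in $k$ of degree less than $n$. Each class contains at least $ns$ indices in $[n,N)$. Its polynomial therefore takes some value of $L$ at least $n$ times, and so is constant. Thus $u_k\in L$ for all $k$.

Step 1 used only the first $K+2n$ terms. If no eigenvalue of $Z$ is a root of unity, it shows that $P$ divides $z^\nu(z-1)$. Then $u_k=u_\nu\in L$ for all $k\ge\nu$, so $N=K+2n$ suffices. ∎

**Corollary 2.** Let $\tau=\min\{s,\,2\sqrt{n/\ln n}\}$. As $n\to\infty$, uniformly for $2\le s\le\exp(\sqrt n)$,

$$
\ln H_{\rm eq}(n,s)=(1+o(1))\,\tau\ln(n/\tau).
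$$

When $s\ge2\sqrt{n/\ln n}$, the right side is $(1+o(1))\sqrt{n\ln n}$.

*Proof.* If $\tau=s$, Theorem 1 bounds the logarithm by $s(\ln(n/s)+O(1))$. Otherwise, Theorem 3 bounds it by $(1+o(1))\sqrt{n\ln n}$, because $\ln s\le\sqrt n$.

For the lower bound, we apply Theorem 2 in two cases.

If $s\le\sqrt n/\ln n$, the interval $(n/(2s),n/s]$ contains $\Omega(\sqrt n)$ primes. Any $s$ of them give a plant with at most $n$ states and $Q\ge(n/(2s))^s$.

Otherwise, fix $\varepsilon\in(0,1)$ and use the first $t=\lfloor(1-\varepsilon)\tau\rfloor$ primes. Here $\ln t\sim\frac12\ln n\sim\ln(n/\tau)$. By the prime number theorem, their sum is

$$
(1+o(1))\tfrac12t^2\ln t\le(1+o(1))(1-\varepsilon)^2n,
$$

so the plant has at most $n$ states for large $n$. Their product satisfies $\ln Q\sim t\ln t\sim(1-\varepsilon)\tau\ln(n/\tau)$. Let $\varepsilon\to0$. ∎

**Remark 1.** Corollary 2 does not need the full strength of [17]. The older bound $1+1/(30d^2\ln 6d)$ of [19] can replace $2^{1/(4d)}$. This only multiplies $K$ by a polynomial in $n$.

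### 4.4 Two Actuators and One Sensor

A pair with two positions and $\alpha$ between them can be written with one actuator, so its horizon is $O(n^2)$ if finite. With three positions and a left-invertible plant, it is $O(n^3)$. Without left invertibility, three positions are enough to run a counter.

**Theorem 4.**

(a) Every detectable pair satisfies $T_{\min}\le s^{n-1}+n$.

(b) For every positive $n$ divisible by $8$, there is a detectable pair with $n$ states, one output and
$$
L=\{(0,0),(1,0),(0,1)\}
$$
for which $T_{\min}>\frac n2\,2^{n/4}$. The matrix $A$ is nilpotent, all matrix entries lie in $\{-1,0,1,2,3\}$, and $\alpha$ is in the interior of the convex hull of $L$.

Consequently, $H(n,s)=2^{\Theta(n)}$ for every fixed $s\ge3$.

*Proof.* (a) We may assume that $(A,C)$ is observable, by passing to the quotient by the unobservable subspace. Suppose that there is a masking sequence of length $s^{n-1}+n-1$. For $0\le k\le s^{n-1}$, the $n$ outputs starting at time $k$ vanish, so $\delta_k$ is determined by $v_k,\dots,v_{k+n-2}$. Two of these states therefore coincide. Repeating the inputs between them masks the fault forever.

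(b) Put $\ell=n/4$, which is even, and put $p=2\ell$ and $S=3\ell/2-1$. Then $0<S<p$ and $3\nmid S$. Use the plant (3) with

$$
b(z)=J_p(z)\,\big(z^p-1,\ \ z^\ell(2z+1)\big),\qquad \alpha=\Big(\frac13,\ \frac S{3p}\Big).
$$

The polynomial $b$ has degree $n-1$ and coefficients in the stated set, and $b(1)\alpha=S$.

Write $v_k=(\sigma_k,\gamma_k)$ and $c_k=\gamma_{k+\ell}$. The $\sigma_k$ will be digits and the $c_k$ will be carries. Define

$$
\rho_k=\sigma_{k+p}-\sigma_k+2c_{k+1}+c_k. \tag{6}
$$

Condition (4) becomes

$$
\rho_k+\rho_{k+1}+\dots+\rho_{k+p-1}=S. \tag{7}
$$

We shall use the telescoping identity

$$
\sum_{h=0}^{j-1}(-2)^h(2c_{k+h+1}+c_{k+h})=c_k-(-2)^jc_{k+j}. \tag{8}
$$

*The pair is detectable.* Suppose that (7) holds for all $k\ge0$. Then $\rho$ is a $p$-periodic integer sequence. Since $S<p$, we have $\rho_j\le0$ for some $j$. By (6), $c_{k+1}=1$ implies $\rho_k\ge1$. Hence $c_{k_i}=0$ at all the times $k_i=j+1+ip$ with $i\ge0$.

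Let $Y_i=\sum_{h=0}^{p-1}(-2)^h\sigma_{k_i+h}$. By (6) and (8),

$$
Y_{i+1}-Y_i=\sum_{h=0}^{p-1}(-2)^h\rho_{j+1+h}.
$$

The right side does not depend on $i$. It is congruent to $S$ modulo $3$, so it is nonzero. This is impossible, because the $Y_i$ are bounded. By Lemma 2, the pair is detectable.

*A long masking sequence.* Prescribe a $p$-periodic sequence $\rho$ by

$$
(\rho_0,\dots,\rho_{\ell-1})=(1,1,2,1,2,1,\dots,2,1),\qquad \rho_\ell=\dots=\rho_{p-1}=0 .
$$

Its sum over a period is $S$, and $\sum_{h<\ell}(-2)^h\rho_h=-1$.

The numbers with $\ell$ digits in $\{0,1\}$ in base $-2$ form a set $I$ of $2^\ell$ consecutive integers. To see this, complement the digits in the odd places, which shifts them onto the ordinary binary numbers.

Divide time into rounds $k=ip+h$ with $0\le h<p$. Set $\sigma_{ip+h}=0$ for $h\ge\ell$, set $c_{ip}=0$, and set $c_{ip+h}=0$ for $h>\ell$. Write

$$
X_i=\sum_{h<\ell}(-2)^h\sigma_{ip+h},
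$$

and choose the digits of round $0$ so that $X_0=\max I$.

In round $i$, treat $h=0,\dots,\ell-1$ in turn. Since $\rho_k\in\{1,2\}$, the number $\rho_k+\sigma_k-c_k$ lies in $\{0,1,2,3\}$. So there are unique bits $\sigma_{k+p}$ and $c_{k+1}$ that satisfy (6). By (8),

$$
X_{i+1}=X_i-1+2^\ell c_{ip+\ell}.
$$

If $X_i>\min I$, then $X_{i+1}$ and $X_i-1$ both lie in $I$. This forces $c_{ip+\ell}=0$ and $X_{i+1}=X_i-1$. Equation (6) then also holds for $\ell\le h<p$, where all its terms vanish.

We can therefore satisfy (6) throughout rounds $0,\dots,2^\ell-2$. This also defines the digits of round $2^\ell-1$. Set the carries of that last round to zero, and set $\gamma_k=0$ for $k<\ell$.

The input $\sigma$ vanishes in the second half of each round, and $\gamma$ vanishes in the first half. Hence $v_k\in L$ for $0\le k<M=p2^\ell$. Since (6) holds for $k<M-p$, equation (7) holds for $k\le M-2p=M-n$. So this sequence is masking, and $T_{\min}>M$. ∎

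### 4.5 Complexity of Deciding Detectability

For an on/off actuator, Theorem 1 reduces detectability to one feasibility problem of polynomial size. Unless P = NP, there is no polynomial-time test that can replace it.

**Theorem 5.** Problem 2 with $m=1$ and $L=\{0,1\}$ is coNP-complete. It remains so for one output, nilpotent $A$ and $0<\alpha<1$.

*Proof.* By Theorem 1, the pair is undetectable exactly when it has a masking sequence of length $\binom{n+1}2$. A guessed sequence is checked by solving a rational linear system in the $\delta_k$. So the problem is in coNP.

For hardness, we reduce from vertex cover in triangle-free graphs. That problem is NP-complete, because replacing every edge by a path of three edges raises the cover number by exactly the original number of edges [20].

Let $(U,E)$ be a triangle-free graph with $E\ne\emptyset$, and let $1\le\kappa\le|U|$. Assign the first $|U|+|E|$ primes greater than $|U|+|E|$ to the vertices and then to the edges, in increasing order. Call them $p_a$ for $a\in U$ and $p_e$ for $e\in E$. Use the plant (3) with

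$$
b(z)=\frac{\operatorname{lcm}\{z^{\kappa p_ap_e}-1:\ e\in E,\ a\in e\}}{z-1},\qquad
\alpha=\frac1\kappa\sum_{e\in E}\frac1{p_e}\in(0,1).
$$

The polynomial $b$ is a product of distinct cyclotomic polynomials. Its degree is polynomial in the size of the graph, and its coefficients have modulus at most $2^{\deg b}$. The instance is computable in polynomial time.

The infinite real solutions of (4) are exactly the sums of $\kappa p_ap_e$-periodic sequences, over the incident pairs $a\in e$, with total mean $\alpha$. By the Chinese remainder theorem, the residues

$$
j=k\bmod\kappa,\qquad \xi_a=k\bmod p_a,\qquad \xi_e=k\bmod p_e
$$

vary independently. By Lemma 2, the pair is therefore undetectable if and only if there are $\{0,1\}$-valued functions $g_0,\dots,g_{\kappa-1}$ of $\xi$ such that

$$
g_j(\xi)=\sum_{e\in E}\sum_{a\in e}h_{j,a,e}(\xi_a,\xi_e),\qquad
\sum_j\operatorname{mean}(g_j)=\sum_{e\in E}\frac1{p_e}, \tag{9}
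$$

for some real functions $h_{j,a,e}$. We show that this happens exactly when the graph has a vertex cover of size at most $\kappa$.

Suppose that there is such a cover, and enlarge it to $\{a_0,\dots,a_{\kappa-1}\}$. Assign each edge to one of its endpoints in the cover. If $a=a_j$ receives the edges $e_1,\dots,e_d$, then $d<p_a$, and we put

$$
g_j=\sum_{i=1}^d\mathbf 1[\xi_a=i]\;\mathbf 1[0\le\xi_{e_i}<p_a].
$$

The terms have disjoint supports, and the $i$th term has mean $(1/p_a)(p_a/p_{e_i})=1/p_{e_i}$. So (9) holds.

Conversely, suppose that (9) holds. If $g_j$ does not depend on $\xi_e$, the denominator of its mean is not divisible by $p_e$. The denominator of $\sum_e1/p_e$ is divisible by every $p_e$. Hence, for every edge $e$, some $g_j$ depends on $\xi_e$.

No $g_j$ can depend on both $\xi_e$ and $\xi_{e'}$ for disjoint edges $e,e'$. Indeed, by (9), the effect of a given change of $\xi_e$ depends only on the variables at the two endpoints of $e$. Fix those two variables so that some change of $\xi_e$ raises $g_j$ by $1$. Do the same for $e'$, which is possible because the four endpoints are distinct. Making both changes raises $g_j$ by $2$, which is impossible.

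So the edges on which a given $g_j$ depends intersect pairwise. In a triangle-free graph, such edges share a vertex. Taking one such vertex for each $j$ gives a cover of size at most $\kappa$. ∎

## 5 Generalizations

### 5.1 Noise and State Bounds in the Lower Bounds

In Theorems 2 and 4(b), the coefficients of $b$ and the number $b(1)\alpha$ are integers. The noise-free output differences at times $k\ge n$ are therefore integers.

Now let each model have measurement noise $|\eta_k|\le\epsilon<1/2$. The measured outputs can agree only if these integers vanish. So condition (4), and hence $T_{\min}$, is unchanged. In Theorem 4(b) the outputs have size $O(n)$ from time $n$ on, so the exponential horizon tolerates a relative noise level of order $1/n$.

Since $A^n=0$, the states of both models from time $n$ on lie in a bounded set. Confining the states to any box that contains this set cannot increase $T_{\min}$. It lowers $T_{\min}$ by at most $n$, because we can discard the first $n$ samples of a common trajectory.

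### 5.2 Switched Fault Models

Suppose that the faulty actuator moves arbitrarily in a set $\bar L$ of $\bar s$ positions. Then (1) holds with $w_k\in L-\bar L$, a set of at most $s\bar s$ points. For left-invertible plants, Theorem 1 replaces the cutoff $\mathcal N(s\bar s,4n)$ by

$$
\binom{n+s\bar s-1}{s\bar s}+1 .
$$

For fixed $s,\bar s$ with $s\bar s\ge2$, the order $n^{s\bar s}$ is optimal. Take $L=\{0,\dots,s-1\}$ and $\bar L=\{\alpha-js:0\le j<\bar s\}$. Then $L-\bar L=\{0,\dots,s\bar s-1\}-\alpha$, so Theorem 2 applies with $s\bar s$ positions.

### 5.3 Valves That Change the Dynamics

The valves in [1] change a heat conductance, so their effect depends on the state. A polynomial cutoff also holds for such valves when the fault has a single mode. Let

$$
\bar x_{k+1}=A\bar x_k+f,\qquad x_{k+1}=Ax_k+f+B(K_ix_k+g_i),
$$

where $i\in\{1,\dots,s\}$ is the hidden mode, the output matrix $C$ is common, and $(A,B,C)$ is left-invertible.

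Suppose that the outputs agree for $N+r$ samples. By Lemma 1, for $k<N$ the point $(\bar x_k,\delta_k)$ follows the affine map $(\bar x,\delta)\mapsto(A\bar x+f,Z\delta)$ on $\mathbb R^n\times V$. At each of these times, some mode $i$ satisfies

$$
F\delta_k=K_i(\bar x_k+\delta_k)+g_i.
$$

Choose one scalar equation for each mode and multiply their residuals. This gives a polynomial of degree at most $s$ in $n+\nu$ variables, and composition with an affine map does not raise its degree. The proof of Theorem 1 therefore applies with $N=\binom{n+\nu+s}{s}$. Every detectable pair of this form satisfies

$$
T_{\min}\le\binom{2n+s-1}{s}+1 .
$$

## 6 Illustrative Examples

**An on/off valve.** Take $s=2$ and $(q_1,q_2)=(2,3)$ in Theorem 2. The plant has four states, the valve is stuck at $1/6$, and (4) reads

$$
v_k+2v_{k+1}+2v_{k+2}+v_{k+3}=1 .
$$

The only admissible windows are $1000$ and $0001$. The longest masking sequence is $10001$, so $T_{\min}=7$.

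**Larger plants.** The table compares the exact horizons from Theorem 2 with the cutoff from Theorem 1 and with the cutoff $2n+1$ for models without switching.

| $s$ | $q_i$ | $n$ | $2n+1$ | $T_{\min}$ | $\binom{n+s-1}{s}+1$ |
|---|---|---|---|---|---|
| 2 | 2, 3 | 4 | 9 | 7 | 11 |
| 2 | 10, 11 | 20 | 41 | 111 | 211 |
| 3 | 9, 10, 11 | 28 | 57 | 991 | 4,061 |
| 2 | 100, 101 | 200 | 401 | 10,101 | 20,101 |

**The value of a second sensor.** For $n=200$, the pair in Theorem 4(b) needs more than $100\cdot2^{50}>10^{17}$ samples. Adding a sensor preserves detectability. By Theorem 1, any second sensor that makes the plant left-invertible brings the horizon down to at most $\binom{202}{3}+1=1{,}353{,}401$.

## 7 Conclusions and Discussion

For stuck actuators in noise-free linear plants, the recursive cutoff of [1] can be replaced by $O(n^s)$ when the plant is left-invertible and $s$ is fixed. That order cannot be lowered, even with one actuator. Without left invertibility, the best general cutoff is exponential as soon as there are three modes. For a single on/off actuator, the worst horizon is only quadratic, but deciding whether it is finite is coNP-complete.

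Three quantitative questions remain open. The ratio $H_1(n,2)/n^2$ is only confined asymptotically between $1/4$ and $1/2$. The exponential growth rate of $H(n,3)$ lies between $2^{1/4}$ and $3$. We also do not know whether the saturation in Corollary 2 holds for positions that are not equally spaced.

## References

[1] F. Harirchi and N. Ozay. Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach. arXiv:1609.05921, 2016.

[2] M. Babaali and M. Egerstedt. Pathwise observability and controllability are decidable. In *IEEE CDC*, pages 5771–5776, 2003.

[3] F. Harirchi, S. Z. Yong, and N. Ozay. Guaranteed fault detection and isolation for switched affine models. arXiv:1704.05947, 2017.

[4] N. Dubbini, B. Piccoli, and A. Bicchi. Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs. arXiv:1103.4039, 2011.

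[5] D. Fan and D. C. Tarraf. Output observability of systems over finite alphabets with linear internal dynamics. arXiv:1607.03193, 2016.

[6] K. Poe, E. Mallada, and R. Vidal. Invertibility of discrete-time linear systems with sparse inputs. arXiv:2403.20294, 2024.

[7] D. J. Newman. Tesselation of integers. *J. Number Theory*, 9:107–111, 1977.

[8] M. N. Kolountzakis. Translational tilings of the integers with long periods. *Electron. J. Combin.*, 10:R22, 2003.

[9] I. Z. Ruzsa. Appendix to R. Tijdeman, Periodicity and almost-periodicity. In *More Sets, Graphs and Numbers*. Springer, 2006.

[10] J. P. Steinberger. Tilings of the integers can have superpolynomial periods. *Combinatorica*, 29:503–509, 2009.

[11] I. Łaba and D. Zakharov. On the minimal period of integer tilings. arXiv:2406.14824, 2024.

[12] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

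[13] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *IEEE CDC*, 2003.

[14] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward. *Recurrence Sequences*. AMS, 2003.

[15] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

[16] V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra Appl.*, 351–352:91–98, 2002.

[17] V. Dimitrov. A proof of the Schinzel–Zassenhaus conjecture on polynomials. arXiv:1912.12545, 2019.

[18] G. Levitt and J.-L. Nicolas. On the maximum order of torsion elements in $GL(n,\mathbb Z)$ and $\mathrm{Aut}(F_n)$. *J. Algebra*, 208:630–642, 1998.

[19] P. E. Blanksby and H. L. Montgomery. Algebraic integers near the unit circle. *Acta Arith.*, 18:355–369, 1971.

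[20] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae*, 15:307–309, 1974.
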